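\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{On the diffusion distance below half\\ the maximum of an eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cL u=\lambda u$, $\|u\|_\infty=1$, where $\cL$ is the random walk Laplacian of a directed, weighted graph, and let $d_B(i)$ be the median time a walk from $i$ needs to reach $B=\{|u|\le\eps\}$. Cheng, Rachh and Steinerberger bounded $d_B(i)$ from below when $|u(i)|>1/2+\eps$. We prove a sharp inequality that contains theirs and remains effective at all values $|u(i)|>\eps$, outside a set of small stationary measure. We also find the optimal dependence on $|u|$: for nondecreasing $\psi$, the bound
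$$ d_B(i)\gtrsim \frac{\psi(|u(i)|-\eps)}{1-|1-\lambda|} $$
holds for most vertices of every graph if and only if $\int_0^1\psi(s)s^{-2}\,ds<\infty$. Thus an almost linear bound is true, while the linear one fails even on undirected paths.
\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Introduction}
Spectral clustering assigns a vertex $i$ to a cluster according to the sign of an eigenvector $u$. Does the size of $|u(i)|$ tell us how deep inside its cluster the vertex lies? Cheng, Rachh \& Steinerberger \cite{crs} measure depth by the diffusion distance $d_B(i)$ to the set $B=\{|u|\le\eps\}$. Their main theorem states that if $\cL u=\lambda u$ and $\|u\|_\infty=1$, then
\begin{equation}\label{eq:crs}
d_B(i)\log\frac{1}{|1-\lambda|}\ \ge\ \log|u(i)|-\log\Big(\frac12+\eps\Big).
\end{equation}
The right-hand side is positive only when $|u(i)|>1/2+\eps$, so a single peak of $u$ can make \eqref{eq:crs} void on nearly the whole graph. Yet the experiments in \cite{crs} show $d_B$ following $|u|$ closely, and that paper asks for the precise relationship. We settle the question of lower bounds in the following sense: the threshold disappears once a small set of vertices is discarded, we bound the size of that set sharply, and we determine which rates of growth in $|u(i)|$ can be guaranteed.

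\subsection{Setup}
Let $G=(V,E)$ be a finite, directed, weighted graph, with loops allowed, whose normalized weights form an irreducible stochastic matrix $P=(p_{ij})$. Put $\cL=I-P$. Let $\pi$ be the stationary probability measure; on an undirected graph it is proportional to the degree. We write $\pi(f)=\sum_i\pi(i)f(i)$ and $\|f\|_p=\pi(|f|^p)^{1/p}$. Throughout, $u\ne0$ is a real or complex eigenvector, $\eps\ge0$, and
$$ \cL u=\lambda u,\qquad \rho=|1-\lambda|\in(0,1),\qquad B=\{i\in V:|u(i)|\le\eps\}\neq\emptyset .$$
The excluded cases carry no information: \eqref{eq:crs} is vacuous for $\rho=0$, and $\rho=1$ forces $|u|$ to be constant.

\subsection{Diffusion distance and the threshold $1/2$}
Let $(x_k)_{k\ge0}$ be the random walk and $\tau=\min\{k\ge0:x_k\in B\}$. The diffusion distance is
$$ d_B(i)=\min\big\{t\in\{0,1,2,\dots\}:\ \Pb_i(\tau\le t)\ge 1/2\big\}.$$
This is the convention of Figure 1 in \cite{crs}. The displayed definition there is larger by one, so our lower bounds apply to it as well.

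\medskip
\textbf{Example.} Let $1/\sqrt2<\rho<1$. Take the undirected path $-2,-1,0,1,2$ with edges of weight $1$ and loops of weight $(2\rho^2-1)/(2\rho(1-\rho))$ at $\pm2$. Then
$$u(0)=0,\qquad u(\pm1)=\pm\frac1{2\rho},\qquad u(\pm2)=\pm1$$
is an eigenvector with $\lambda=1-\rho$. For $\eps=0$ we have $|u(\pm1)|>1/2$ and $d_B(\pm1)=1$, however small $\lambda$ is. So no bound of order $1/\lambda$ that holds at every vertex can pass the threshold $1/2$. However, the two offending vertices have little mass:
\begin{equation}\label{eq:five}
\pi(\{-1,1\})=4\rho(1-\rho)\|u\|_1 .
\end{equation}

\subsection{Main result}
By a \emph{test function} we mean a convex $\Phi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,\eps]$. It is nondecreasing, and we put
$$ J_\Phi(a)=\tfrac12\Phi(2a-\eps)-\Phi(a)\ \ge 0 .$$

\begin{theorem}\label{thm:main}
Let $\Phi$ be a test function such that $\Phi(x)-\Phi(\rho x)$ is convex on $[0,\|u\|_\infty]$. Then
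\begin{equation}\label{eq:main}
\pi\Big\{i\notin B:\ d_B(i)\le J_\Phi\big(\rho^{d_B(i)}|u(i)|\big)\Big\}\ \le\ \pi\big(\Phi(|u|)-\Phi(\rho|u|)\big).
\end{equation}
\end{theorem}

Two choices of $\Phi$ make the relation to \eqref{eq:crs} explicit.

\begin{corollary}
\emph{(a)} For every $i\in V$,
$$ d_B(i)\log\frac1{|1-\lambda|}\ \ge\ \log\frac{2|u(i)|}{\|u\|_\infty+\eps}.$$
\emph{(b)} Let $\delta>0$ and $2\le p<\infty$; if $\eps=0$, any $1<p<\infty$ is allowed. For all $i$ outside a set of measure at most $\delta$,
\begin{equation}\label{eq:lp}
\rho^{d_B(i)}|u(i)|\ \le\ \eps+\left(\frac{(1-\rho^p)\,d_B(i)}{(2^{p-1}-1)\,\delta}\right)^{1/p}\|u\|_p .
\end{equation}
\end{corollary}

\textit{Remarks.}
\begin{enumerate}
\item If $\delta<\min_i\pi(i)$, there are no exceptional vertices, and the limit $p\to\infty$ of \eqref{eq:lp} is \eqref{eq:crs}. For finite $p$, the constant $1/2$ is replaced by a factor that tends to $0$ with $(1-\rho)d_B(i)$, and $\|u\|_\infty$ by the smaller norm $\|u\|_p$. This removes the threshold.
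\item Theorem \ref{thm:main} is asymptotically sharp for every $\eps$ and every differentiable test function, suitably scaled (see \S\ref{sec:sharp}). In particular, the constant in \eqref{eq:lp} is optimal for each $p$.
\item Part (a) replaces $1/2+\eps$ in \eqref{eq:crs} by $(1+\eps)/2$, which is optimal for every $\eps<1$. This small gain can also be extracted from the proof in \cite{crs}. The new content of Theorem \ref{thm:main} lies in the other test functions.
\end{enumerate}

\subsection{The optimal dependence on $|u|$}
For $\eps=0$, the \emph{mean} hitting time obeys the linear bound $|\lambda|\,\E_i\tau\ge|u(i)|/\|u\|_\infty$ at every vertex \cite{fm,mug}. One might expect the median to obey a linear bound for most vertices. This narrowly fails, and the borderline is given by an integral test.

\begin{theorem}\label{thm:dini}
Let $\psi:(0,\infty)\to[0,\infty)$ be nondecreasing.

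\emph{(a)} We have
\begin{equation}\label{eq:dini}
\pi\big\{i\notin B:\ d_B(i)\le\psi(|u(i)|-\eps)\big\}\ \le\ 2(1-\rho)\|u\|_1\int_0^\infty\frac{\psi(s)}{s^2}\,ds .
\end{equation}

\emph{(b)} Suppose $\int_0^1\psi(s)s^{-2}ds=\infty$, and let $c>0$ and $0<\delta<1$. There is an undirected weighted path with loops whose first nontrivial eigenpair has $0<\lambda<1$, $\|u\|_\infty=1$, $B=\{u=0\}\ne\emptyset$ and
$$ \pi\big\{i\notin B:\ \lambda\, d_B(i)\le c\,\psi(|u(i)|)\big\}\ \ge\ 1-\delta .$$
\end{theorem}

The constant $2$ is optimal: by \eqref{eq:five}, the Example gives equality when $\psi$ is the indicator of $[1/(2\rho),\infty)$.

Suppose $\|u\|_\infty=1$ and $0<C_\psi:=\psi(1)+\int_0^1\psi(s)s^{-2}ds<\infty$. Applying (a) to a multiple of $\psi(\min(s,1))$ shows that all $i\notin B$ outside a set of measure at most $\delta$ satisfy
$$(1-\rho)\,d_B(i)\ \ge\ \frac{\delta}{2C_\psi}\,\psi(|u(i)|-\eps).$$
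By (b), no such bound holds on all graphs if the integral diverges. For instance,
\begin{equation}\label{eq:almost}
(1-\rho)\,d_B(i)\ \ge\ \frac\delta4\cdot\frac{s}{\log^2(e/s)},\qquad s=|u(i)|-\eps>0,
\end{equation}
holds outside a set of measure at most $\delta$. With $\log$ in place of $\log^2$ it is false, whatever constant replaces $\delta/4$.

\subsection{A fixed number of steps}
We can also ask which values of $|u|$, and in what proportions, may occur within a given diffusion distance $t$ of $B$. Here every test function gives an inequality, and there is a converse.

\begin{theorem}\label{thm:fixed}
Fix $\eps\ge0$, $0<\rho<1$ and an integer $t\ge1$.

\emph{(a)} Let $A=\{i:d_B(i)\le t\}$. For every test function $\Phi$,
\begin{equation}\label{eq:fixed}
\sum_{i\in A}\pi(i)\,J_\Phi(\rho^t|u(i)|)\ \le\ \sum_{i\in V}\pi(i)\big(\Phi(|u(i)|)-\Phi(\rho^t|u(i)|)\big).
\end{equation}

\emph{(b)} Let $\Omega$ be a finite set with positive weights $m$, let $f:\Omega\to(\eps,\infty)$ and let $A\subset\Omega$. Suppose \eqref{eq:fixed} holds for all test functions with $(\Omega,m,f)$ in place of $(V,\pi,|u|)$. Then there are a graph, a real eigenvector $u$ with $\lambda=1-\rho$ and $B\ne\emptyset$, and disjoint sets $V_x\subset V$, $x\in\Omega$, covering $V\setminus B$, such that $\pi(V_x)$ is proportional to $m(x)$,
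$$ \rho^{t-1}f(x)\le|u|\le f(x)\ \text{ on }V_x,\qquad\text{and}\qquad d_B\le t\ \text{ on }V_x\text{ for }x\in A .$$
\end{theorem}

Thus \eqref{eq:fixed} is the only obstruction, up to the factor $\rho^{t-1}$ in the values. This factor equals $1$ for $t=1$ and is close to $1$ when $(1-\rho)t$ is small. For $\eps=0$ and $1<p<\infty$, the choice $\Phi(x)=x_+^p$ gives
\begin{equation}\label{eq:mass}
\sum_{d_B(i)\le t}\pi(i)|u(i)|^p\ \le\ \frac{\rho^{-pt}-1}{2^{p-1}-1}\,\|u\|_p^p .
\end{equation}
The constant is optimal for every triple $(p,t,\rho)$ for which it is at most $1$ (see \S\ref{sec:sharp}).

\subsection{Related results}
The starting point is \cite{crs}: Lemma \ref{lem:jensen} below is a convex version of the stopping argument used there. The landscape bound of Filoche \& Mayboroda \cite{fm} and its later variants are unified by Mugnolo \cite{mug}. They include a parabolic bound, whose discrete form for $\eps=0$ is $|u(i)|\le\rho^{-t}\|u\|_\infty\Pb_i(\tau>t)$. These bounds hold at every vertex and are therefore subject to the Example. On closed manifolds, Georgiev \& Mukherjee \cite{gm} and Mukherjee \cite{muk} show that the $L^p$ mass of an eigenfunction cannot concentrate in a thin tube around the nodal set. Inequality \eqref{eq:mass} is a sharp statement of this kind for the diffusion distance.

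The closest recent result is due to Chen, Xiao, Yang, Yuan \& Zhang \cite{cxyyz}; see also Hara \cite{hara}. For the median exit time $d$ of Brownian motion from an open set in $\mathbb R^n$, their Hardy inequality reads $\int f^2/d\le8\int|\nabla f|^2$. It is proved by a variable-time estimate for the symmetric heat semigroup. With Chebyshev's inequality it gives a continuous analogue of \eqref{eq:lp} for $p=2$, $\eps=0$, with a different constant. In symmetric settings, their capacitary estimates should also lead to a version of \eqref{eq:dini}. On directed graphs, however, this Hardy inequality is false even for eigenvectors (see \S\ref{sec:sharp}). We handle the variable time with Hopf's maximal ergodic theorem, which needs no symmetry. Maximal inequalities were used to control most starting points of a reversible chain by Basu, Hermon \& Peres \cite{bhp}.

\section{Proofs}

\subsection{Convexity and random walks}
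Put $v=|u|$. Since $Pu=(1-\lambda)u$,
\begin{equation}\label{eq:sub}
Pv\ge\rho v .
\end{equation}
This is the only property of $u$ that our inequalities use.

\begin{lemma}\label{lem:jensen}
For every test function $\Phi$ and $t\ge1$ we have $P^t\Phi(v)\ge\Phi(\rho^tv)$ on $V$. If $d_B(i)\le t$, then
$$ (P^t\Phi(v))(i)\ \ge\ \Phi(\rho^tv(i))+J_\Phi(\rho^tv(i)).$$
\end{lemma}

\begin{proof}
The first claim follows from Jensen's inequality and \eqref{eq:sub}. For the second, put $a=\rho^tv(i)$. We may assume $a>\eps$, since otherwise $J_\Phi(a)=0$. Start the walk at $i$. By \eqref{eq:sub}, $M_k=\rho^{t-k}v(x_k)$, $0\le k\le t$, is a submartingale with $M_0=a$. Hence $\Phi(M_k)$ is a submartingale too. Let
$$ Z=(M_{\tau\wedge t}-\eps)_+,\qquad \phi(y)=\Phi(\eps+y).$$
Optional stopping gives $\E Z\ge a-\eps>0$ and $\E\phi(Z)\le\E\Phi(M_t)=(P^t\Phi(v))(i)$. Since $Z=0$ on $\{\tau\le t\}$, the probability $q=\Pb(Z>0)$ lies in $(0,1/2]$. We apply Jensen's inequality on $\{Z>0\}$ and use that $\phi(y)/y$ is nondecreasing:
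$$ \E\phi(Z)\ \ge\ q\,\phi(\E Z/q)\ \ge\ \tfrac12\phi(2\E Z)\ \ge\ \tfrac12\Phi(2a-\eps).\qedhere$$
\end{proof}

\begin{lemma}[Hopf]\label{lem:hopf}
If $h:V\to[0,\infty)$, then
$$\pi\Big\{i:\ \sum_{k=0}^{t-1}(P^kh)(i)\ge t\ \text{ for some }t\ge1\Big\}\le\pi(h).$$
\end{lemma}

\begin{proof}
The operator $P$ is a positive contraction of $L^1(\pi)$. For such operators, the maximal ergodic theorem \cite{hopf,garsia} states that $\pi(f1_S)\ge0$ for every real $f$, where $S=\{\sup_{t\ge1}\sum_{k<t}P^kf>0\}$. Take $f=h-c$ with $0<c<1$. Then $S$ contains the set in question and $c\,\pi(S)\le\pi(h)$. Let $c\to1$.
\end{proof}

The last lemma shows that, in constructing examples, it is enough to arrange \eqref{eq:sub}.

\begin{lemma}\label{lem:sign}
Let $P$ be irreducible, $0<\rho<1$, and let $v\ge0$, $v\not\equiv0$, satisfy \eqref{eq:sub}. There is an irreducible walk on $V\times\{\pm1\}$ whose first coordinate moves according to $P$ and for which $u(i,\sigma)=\sigma v(i)$ satisfies $\cL u=(1-\rho)u$. In particular, $(|u|,d_B)$ has the same stationary distribution as $(v,d_{\{v\le\eps\}})$.
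\end{lemma}

\begin{proof}
Choose $\theta_i\in[0,1]$ with $\theta_i(Pv)(i)=\rho v(i)$. In a step from $(i,\sigma)$, move the first coordinate according to $P$ and, independently, keep the sign with probability $(1+\theta_i)/2$. The expected value of $u$ after the step is $\sigma\theta_i(Pv)(i)=\rho\,u(i,\sigma)$. Since $\pi(Pv)=\pi(v)>\rho\,\pi(v)$, some $\theta_i$ is less than $1$. The sign can be changed at that vertex and kept at every vertex, so the walk is irreducible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and the Corollary}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D(x)=\Phi(x)-\Phi(\rho x)$ and
\begin{equation}\label{eq:h}
h=P\Phi(v)-\Phi(\rho v)=P\Phi(v)-\Phi(v)+D(v).
\end{equation}
Then $h\ge0$ by Lemma \ref{lem:jensen}. By stationarity, $\pi(h)=\pi(D(v))$, which is the right-hand side of \eqref{eq:main}.

On $[0,\|u\|_\infty]$ the function $D$ is convex and nonnegative with $D(0)=0$, hence nondecreasing. Therefore $P^kD(v)\ge D(P^kv)\ge D(\rho^kv)$. The sum of the terms $D(\rho^kv)$ telescopes, and we get
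$$ \sum_{k=0}^{t-1}P^kh=P^t\Phi(v)-\Phi(v)+\sum_{k=0}^{t-1}P^kD(v)\ \ge\ P^t\Phi(v)-\Phi(\rho^tv).$$
Let $i$ belong to the set in \eqref{eq:main} and take $t=d_B(i)\ge1$. By Lemma \ref{lem:jensen},
$$\sum_{k=0}^{t-1}(P^kh)(i)\ \ge\ J_\Phi(\rho^tv(i))\ \ge\ t .$$
Lemma \ref{lem:hopf} completes the proof.
\end{proof}

\begin{proof}[Proof of the Corollary]
Both claims are trivial on $B$, so assume $M=\|u\|_\infty>\eps$. For $i\notin B$ write $a_i=\rho^{d_B(i)}v(i)$.

(a) Take $\Phi(x)=C(x-M)_+$. It vanishes on $[0,M]$, so the right-hand side of \eqref{eq:main} is $0$. Thus $d_B(i)>\frac C2(2a_i-\eps-M)_+$ for all $i\notin B$ and all $C>0$. This forces $2a_i\le M+\eps$.

(b) Take $\Phi(x)=C(x-\eps)_+^p$. In the stated range of $p$, the derivative $\Phi'$ is locally absolutely continuous and $g(x)=x^2\Phi''(x)$ is nondecreasing. Hence $D''(x)=(g(x)-g(\rho x))/x^2\ge0$ almost everywhere, and Theorem \ref{thm:main} applies. We have
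$$J_\Phi(a)=C(2^{p-1}-1)(a-\eps)_+^p,\qquad D(x)=C\int_{\rho x}^xp(y-\eps)_+^{p-1}dy\le C(1-\rho^p)x^p .$$
Choose $C$ so that $C(1-\rho^p)\|u\|_p^p=\delta$. Outside a set of measure at most $\delta$, every $i\notin B$ satisfies $J_\Phi(a_i)<d_B(i)$, which gives \eqref{eq:lp}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dini}}
\begin{proof}[Proof of (a)]
Let $w=(v-\eps)_+$. Then $Pw\ge(\rho v-\eps)_+\ge w-(1-\rho)v$, that is, $\cL w\le(1-\rho)v$. For $s>0$ put
$$g_s=\min(w,s),\qquad h_s=(\cL g_s)_+ .$$
Concavity gives $Pg_s\le\min(Pw,s)$, hence $(Pg_s-g_s)_+\le(Pw-w)_+$. For any $f$, the positive and negative parts of $\cL f$ have the same integral. Therefore
\begin{equation}\label{eq:flux}
\pi(h_s)=\pi\big((Pg_s-g_s)_+\big)\le\pi\big((Pw-w)_+\big)=\pi\big((\cL w)_+\big)\le(1-\rho)\|u\|_1 .
\end{equation}
Suppose $w(i)\ge s$ and let $t=d_B(i)$. Since $g_s(i)=s$, $g_s\le s$, and $g_s=0$ on $B$, optional stopping gives
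\begin{equation}\label{eq:drop}
\frac s2\ \le\ g_s(i)-\E_i\,g_s(x_{\tau\wedge t})=\E_i\sum_{k<\tau\wedge t}(\cL g_s)(x_k)\ \le\ \sum_{k=0}^{t-1}(P^kh_s)(i).
\end{equation}
Let $s_1<\dots<s_n$ be the positive values of $w$. Put $\gamma_1=\psi(s_1)$, $\gamma_j=\psi(s_j)-\psi(s_{j-1})$ for $j\ge2$, and $h=\sum_j2\gamma_jh_{s_j}/s_j$. By \eqref{eq:drop}, every $i\notin B$ satisfies
$$\sum_{k<d_B(i)}(P^kh)(i)\ \ge\sum_{s_j\le w(i)}\gamma_j=\psi(w(i)).$$
Lemma \ref{lem:hopf} now bounds the left-hand side of \eqref{eq:dini} by $\pi(h)$. The claim follows from \eqref{eq:flux} and
$$\sum_j\frac{\gamma_j}{s_j}=\int_0^\infty\Big(\sum_{s_j\le s}\gamma_j\Big)\frac{ds}{s^2}\le\int_0^\infty\frac{\psi(s)}{s^2}\,ds.\qedhere$$
\end{proof}

\begin{proof}[Proof of (b)]
We prescribe the eigenvector and the degrees, and then solve for the edge weights. Divergence of the integral forces $\psi>0$. Replacing $\psi(s)$ on $(0,1]$ by the smaller function $\psi(s)(1+s)/2$, we may assume that it is strictly increasing there.

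Let $u_0=0$ and $u_k=4^{k-N}$ for $1\le k\le N$. Put $\gamma_1=\psi(u_1)$ and $\gamma_k=\psi(u_k)-\psi(u_{k-1})$ for $k\ge2$. Summation by parts gives
$$ S:=\sum_{k=1}^{N-1}\frac{\gamma_k}{u_k}\ \ge\ \frac34\sum_{k=1}^{N-1}\frac{\psi(u_k)}{u_k}\ \ge\ \frac14\int_{4^{-N}}^{1/4}\frac{\psi(s)}{s^2}\,ds ,$$
so we can fix $N$ with $S\ge8/(c\delta)$. For a small $\lambda\in(0,1)$ define
$$ m_k=\frac{\gamma_k}{S u_k}\quad(1\le k<N),\qquad m_N=\frac\delta2,\qquad \kappa_k=\frac{\lambda}{u_k-u_{k-1}}\sum_{j=k}^Nm_ju_j\quad(1\le k\le N),$$
and $\kappa_{N+1}=0$. For $1\le k\le N$, give the edge $\{k-1,k\}$ the weight $\kappa_k$ and put a loop of weight $m_k-\kappa_k-\kappa_{k+1}$ at $k$, so that $k$ has degree $m_k$. We take $\lambda$ so small that all loop weights are positive and $2\kappa_1\le\delta$. Reflect the graph to $\{-N,\dots,N\}$ and put $u(\pm k)=\pm u_k$. For $1\le k\le N$,
$$ m_k(\cL u)(k)=\lambda\sum_{j\ge k}m_ju_j-\lambda\sum_{j>k}m_ju_j=\lambda m_ku_k .$$
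By symmetry, $\cL u=\lambda u$ everywhere. As $u$ changes sign exactly once, Sturm's oscillation theorem shows that it is the first nontrivial eigenvector. We have $B=\{0\}$, and the vertices with $1\le|k|<N$ have measure $2/(2+\delta+2\kappa_1)\ge1-\delta$.

Fix $1\le k<N$, start the walk at $k$, and let $T$ be its exit time from $\{1,\dots,k\}$. The process $u(x_{n\wedge T})$ is a nonnegative supermartingale, so
$$\Pb_k(x_T=k+1)\le u_k/u_{k+1}=1/4.$$
For a walk started at $j$, the expected number of visits to $j$ before hitting $0$ is the degree $m_j$ times the effective resistance between $0$ and $j$ (see \cite[Chapter 9]{lp}). For any other starting point it is no larger. This resistance equals $\sum_{l=1}^j\kappa_l^{-1}$, which is at most $2u_j/(\lambda\delta)$ because $m_Nu_N=\delta/2$. Hence
$$ \E_kT\ \le\ \frac{2}{\lambda\delta}\sum_{j=1}^km_ju_j=\frac{2\psi(u_k)}{\lambda\delta S}\ \le\ \frac{c\,\psi(u_k)}{4\lambda}.$$
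By Markov's inequality, $T>c\,\psi(u_k)/\lambda$ has probability at most $1/4$. So, with probability at least $1/2$, the walk reaches $0$ by time $c\,\psi(u_k)/\lambda$. Therefore $\lambda\,d_B(\pm k)\le c\,\psi(u_k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
For (a), integrate Lemma \ref{lem:jensen} against $\pi$ and use $\pi(P^t\Phi(v))=\pi(\Phi(v))$.

For (b), normalize $m(\Omega)=1$. Let $\theta=1/2$ on $A$ and $\theta=1$ on $\Omega\setminus A$, and put
$$ z=f-\eps>0,\qquad y=(\rho^tf-\eps)_+/\theta .$$
The hypothesis says that $\sum m\theta\phi(y)\le\sum m\phi(z)$ for every convex nondecreasing $\phi$ on $[0,\infty)$ with $\phi(0)=0$. Consider the probability measures
$$\mu=\frac{m(A)}2\,\delta_0+\sum_xm(x)\theta(x)\,\delta_{y(x)},\qquad \nu=\sum_xm(x)\,\delta_{z(x)} .$$
Then $\int\phi\,d\mu\le\int\phi\,d\nu$ for all convex nondecreasing $\phi$. By Strassen's theorem \cite{strassen}, this condition implies that there are random variables $Y\sim\mu$ and $Z\sim\nu$ with $\E(Z\mid Y)\ge Y$. The stochastic matrix
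$$K(x,x')=\Pb\big(Z=z(x')\mid Y=y(x)\big)\,\frac{m(x')}{\nu(\{z(x')\})}$$
satisfies $Kz\ge y$ and $(m\theta)K\le m$. Multiply its row $x$ by $\theta(x)y(x)/(Kz)(x)$, which is at most $\theta(x)$. The resulting nonnegative matrix $Q$ satisfies
$$ Q1\le\theta,\qquad mQ\le m,\qquad Qz=(\rho^tf-\eps)_+\le\rho^tz .$$
Since $z>0$, we have $Q^n\to0$. In particular, the nonnegative measure $r=m-mQ$ is not zero.

Define a walk on $\{o\}\cup(\Omega\times\{0,\dots,t-1\})$ as follows. For $j<t-1$ it moves from $(x,j)$ to $(x,j+1)$. From $(x,t-1)$ it moves to $(x',0)$ with probability $Q(x,x')$, and to $o$ with the remaining probability. From $o$ it moves to $(x',0)$ with probability $r(x')/r(\Omega)$. The measure with mass $m(x)$ at each $(x,j)$ and mass $r(\Omega)$ at $o$ is stationary and positive, so no vertex is transient. Every vertex leads to $o$ because $Q^n\to0$. Hence the walk is irreducible.

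Put $v(x,j)=\rho^jf(x)$ and $v(o)=\eps$. Then $(Pv)(x,t-1)=\eps+(Qz)(x)\ge\rho^tf(x)$, and \eqref{eq:sub} is clear at the other vertices. If $x\in A$, the walk from $(x,j)$ reaches $o$ in $t-j$ steps with probability at least $1/2$. Apply Lemma \ref{lem:sign} and let $V_x$ consist of all vertices $((x,j),\sigma)$.
\end{proof}

\section{Variations, remarks and comments}

\subsection{A family of extremizers}
Lemma \ref{lem:jensen} is an equality for a walk that moves deterministically and then, in one step, either enters $B$ or doubles its height above $\eps$. We chain such pieces together.

Choose $a_1,\dots,a_N>\eps$, integers $t_1,\dots,t_N\ge1$ and numbers $b_1,\dots,b_{N+1}$ with
$$ b_k=\rho^{-t_k}a_k,\qquad b_{k+1}=2a_k-\eps\qquad(1\le k\le N),$$
and let $t_{N+1}=L$ be a large integer. The associated \emph{ladder} has a vertex $o$ with $v(o)=\eps$ and directed paths $R_1,\dots,R_{N+1}$. The path $R_k$ has $t_k$ vertices, on which $v$ takes the values $b_k,\rho b_k,\dots,\rho^{t_k-1}b_k$. The walk moves from $o$ to the start of $R_1$ and deterministically along each path. From the end of $R_k$, $k\le N$, it moves to $o$ or to the start of $R_{k+1}$, each with probability $1/2$. At the end of $R_{N+1}$ it stays with probability $\rho$ and otherwise moves to $o$. The walk is irreducible and satisfies \eqref{eq:sub}, so Lemma \ref{lem:sign} turns $v$ into an eigenvector with $\lambda=1-\rho$.

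For $k\le N$, each vertex of $R_k$ has mass $2^{1-k}\pi(o)$. Along $R_k$ the diffusion distance takes the values $t_k,\dots,1$, and $\rho^{d_B}v=a_k$. The function $h$ in \eqref{eq:h} equals $\Phi(b_1)$ at $o$ and $J_\Phi(a_k)$ at the end of $R_k$. It is at most $\Phi(\rho^{L-1}b_{N+1})$ at the end of $R_{N+1}$, which has mass $2^{-N}\pi(o)/(1-\rho)$, and it vanishes elsewhere. Consequently,
\begin{equation}\label{eq:ladder}
\lim_{L\to\infty}\frac{\pi\big(\Phi(v)-\Phi(\rho v)\big)}{\pi(o)}=\Phi(b_1)+\sum_{k=1}^N2^{1-k}J_\Phi(a_k).
\end{equation}

\subsection{Sharpness of the inequalities}\label{sec:sharp}
We begin with Theorem \ref{thm:main}.

\begin{proposition}
Let $\eps\ge0$, let $\Phi_0\not\equiv0$ be a differentiable test function, and let $\eta>0$. For all $\rho$ close enough to $1$ there is a ladder on which, for $\Phi=\Phi_0/(1-\rho)$, the left-hand side of \eqref{eq:main} is positive and at least $1-\eta$ times the right-hand side.
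\end{proposition}

\begin{proof}
The function $J=J_{\Phi_0}$ is continuous and nondecreasing. Since $\Phi_0'(\eps)=0$, both $\Phi_0(a)$ and $J(a)$ are $o(a-\eps)$ as $a\downarrow\eps$. Also $J\not\equiv0$, since otherwise $\Phi_0(\eps+y)=2^n\Phi_0(\eps+2^{-n}y)\to0$ for all $y>0$. Taking $a_*$ slightly larger than the last zero of $J$, we get $a_*>\eps$, $J(a_*)>0$ and
\begin{equation}\label{eq:star}
a\,(e^{J(a)}-1)\le(a-\eps)/2\qquad\text{for }\eps\le a\le a_* .
\end{equation}
Fix $N$. Starting from $a_N=a_*$, define a ladder downwards by
$$t_k=\max\{1,\lfloor J_\Phi(a_k)\rfloor\},\qquad b_k=\rho^{-t_k}a_k,\qquad a_{k-1}=(b_k+\eps)/2 .$$
If $J_\Phi(a_k)\ge1$, all of $R_k$ lies in the set in \eqref{eq:main}. So that set has measure at least $\pi(o)\sum_{k\le N}2^{1-k}\lfloor J_\Phi(a_k)\rfloor$.

As $\rho\to1$, downward induction shows that $a_k\to\alpha_k$ and $b_k\to\beta_k$, where $\alpha_N=a_*$, $\beta_k=\alpha_ke^{J(\alpha_k)}$ and $\alpha_{k-1}=(\beta_k+\eps)/2$. Let $L\to\infty$ and then $\rho\to1$. By \eqref{eq:ladder}, the lower limit of the ratio of the two sides of \eqref{eq:main} is at least
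$$\frac{\Sigma}{\Sigma+\Phi_0(\beta_1)},\qquad\text{where}\quad\Sigma=\sum_{k=1}^N2^{1-k}J(\alpha_k)>0 .$$
By \eqref{eq:star}, $0<\alpha_{k-1}-\eps\le\frac34(\alpha_k-\eps)$. Hence all $\alpha_k\le a_*$, and $\beta_1\to\eps$ as $N\to\infty$. Moreover, iterating $\alpha_k-\eps=(\beta_{k+1}-\eps)/2$ gives
$$\beta_1-\eps=\sum_{k=1}^N2^{1-k}(\beta_k-\alpha_k)+2^{1-N}(a_*-\eps)\ \le\ \Big(a_*e^{J(a_*)}+\frac{a_*-\eps}{J(a_*)}\Big)\Sigma .$$
Thus $\Phi_0(\beta_1)=o(\beta_1-\eps)=o(\Sigma)$, and it suffices to take $N$ large.
\end{proof}

\textit{The bound at every vertex.} Let $\eps<1$ and $t\ge1$ satisfy $\rho^t\ge(1+\eps)/2$. The ladder with $N=1$, $t_1=t$ and $a_1=(1+\eps)/2$ has $\|v\|_\infty=1$. Part (a) of the Corollary is then an equality on all of $R_1$.

\medskip
\textit{The mass bound.} Let $\eps=0$, $b_1=1$ and $t_1=\dots=t_N=t$, so that $a_{k+1}=2\rho^ta_k$. The constant in \eqref{eq:mass} is at most $1$ exactly when $2^{p-1}\rho^{pt}\ge1$. In that case the terms of $\Sigma_N=\sum_{k\le N}2^{1-k}a_k^p$ are nondecreasing, so $\Sigma_N\to\infty$. Summing over $R_1,\dots,R_N$ and using \eqref{eq:ladder}, we find
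$$\sum_{d_B(i)\le t}\frac{\pi(i)v(i)^p}{\pi(o)}\ge\frac{\rho^{-pt}-1}{1-\rho^p}\,\Sigma_N,\qquad \lim_{L\to\infty}\frac{\|v\|_p^p}{\pi(o)}=\frac{1+(2^{p-1}-1)\Sigma_N}{1-\rho^p}.$$
Letting $N\to\infty$ shows that the constant in \eqref{eq:mass} cannot be lowered.

\medskip
\textit{Failure of the Hardy inequality.} In the last example take $p=2$ and $\rho^{2t}=1/2$. Then
$$\sum_{i\notin B}\frac{\pi(i)v(i)^2}{d_B(i)}\ \ge\ \pi(o)\,\Sigma_N\sum_{j=1}^t\frac1j .$$
The Dirichlet energy of the eigenvector is $\pi(u\cL u)=(1-\rho)\|v\|_2^2$, which is at most $\pi(o)\Sigma_N$ for large $N$ and $L$. The ratio exceeds $\log t$. So the inequality of \cite{cxyyz} has no analogue on directed graphs with a universal constant.

\medskip
The ladders are directed, whereas the examples for Theorem \ref{thm:dini} are undirected. We leave the following open.
\begin{quote}
\textbf{Problem.} What are the best constants in \eqref{eq:lp} and \eqref{eq:mass} among undirected graphs?
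\end{quote}

\subsection{Absorbing states}
Suppose every walk eventually reaches a set $\partial V$, that $u=0$ on $\partial V$, and that $\cL u=\lambda u$ elsewhere. The transitions out of $\partial V$ affect neither $u$ nor $d_{\partial V}$, so we may choose them in any way that makes the walk irreducible. Then \eqref{eq:sub} holds, and $d_{\partial V}\ge d_B$ for $\eps=0$. Our lower bounds therefore also extend Theorem 2 of \cite{crs}.

For the first Dirichlet eigenpair of a connected undirected graph there is a complementary upper bound. The killed transition operator $P_0$ is self-adjoint with norm $1-\lambda_1$, so
$$\pi\{d_{\partial V}>t\}\le4\|P_0^t1\|_2^2\le4e^{-2\lambda_1t}.$$
Let $\|u\|_\infty=1$ and $0<\delta<1$. Together with \eqref{eq:almost}, this shows that outside a set of measure at most $2\delta$,
$$\frac\delta4\cdot\frac{|u(i)|}{\log^2(e/|u(i)|)}\ \le\ \lambda_1\,d_{\partial V}(i)\ \le\ 1+\frac12\log\frac4\delta ,$$
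where the left-hand side is read as $0$ if $u(i)=0$.

\subsection{Schr\"odinger-type equations and embeddings}
Since only \eqref{eq:sub} was used, \eqref{eq:main}, \eqref{eq:dini} and \eqref{eq:fixed} hold in two further situations, provided $0<\rho<1$. For a solution of $\cL u=Wu$ with $W=\operatorname{diag}(w_i)$, take $\rho=\min_i|1-w_i|$. For a spectral embedding $u=(u_1,\dots,u_n)$ with $\cL u_j=\lambda_ju_j$, let $|u|$ be the Euclidean length and take $\rho=\min_j|1-\lambda_j|$. The constants do not depend on $n$.

\end{document}
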